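# A short proof of strong convergence of the viscosity forward-backward method for two accretive operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short direct proof of the theorem of Qin, Ansari and Yao on the viscosity forward-backward method with summable errors. The theorem concerns zeros of the sum of an inverse strongly accretive operator and an $m$-accretive operator in a $q$-uniformly smooth Banach space. We show that the iterates form a Cauchy sequence by minimizing one convex function, built from weighted averages of $q$-th powers of distances to earlier iterates. Neither asymptotic regularity nor Reich's theorem on the implicit path is used. The viscosity parameters satisfy the original conditions, while the step sizes need only obey the usual upper bound and converge to a positive limit.

*2020 Mathematics Subject Classification.* 47H06, 47H09, 47J25.

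*Key words and phrases.* Accretive operator, forward-backward splitting, viscosity approximation, sunny nonexpansive retraction.

## 1. Introduction

The zeros of an $m$-accretive operator are the fixed points of its resolvents, which are nonexpansive. In Hilbert spaces this leads to the proximal point algorithm, whose weak convergence was proved by Rockafellar [15]. To obtain strong convergence, one can pull each iterate slightly towards a given point, following Halpern [6] and Wittmann [17]. One can also pull it towards its image under a contraction $f$, following Moudafi [12] and Xu [20].

Qin, Ansari and Yao [13] applied the second device to the inclusion $0\in Ax+Bx$ in a $q$-uniformly smooth Banach space, where $A$ is inverse strongly accretive and $B$ is $m$-accretive. Their algorithm is

$$y_n=(1-\alpha_n)x_n+\alpha_nf(x_n),\qquad x_{n+1}=J^B_{r_n}(y_n-r_nAy_n+e_n),\qquad n\ge0. \tag{1.1}$$

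Their main theorem gives strong convergence when a solution exists, under conditions on the parameters that we recall in Section 3.

Their proof follows the scheme of Shioji and Takahashi [16] and Xu [19, 20], which Chancelier [3] has presented in a general form. For a suitable nonexpansive mapping $T$, it has four stages.

1. Prove asymptotic regularity: first $x_{n+1}-x_n\to0$, and then $y_n-Ty_n\to0$.
2. Invoke Reich's theorem [14], in its viscosity form, that the implicit path $z_t=tf(z_t)+(1-t)Tz_t$ converges strongly as $t\to0$.
3. Compare $y_n$ with $z_t$, and interchange the limits in $n$ and $t$.
4. Insert the resulting inequality into a scalar recursion.

Reich's theorem is the deepest part of this scheme. It is also used by López, Martín-Márquez, Wang and Xu [10], who assume uniform convexity in addition, and by Aoyama and Toyoda [1], who treat strongly nonexpansive sequences.

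The purpose of this paper is to prove the theorem of [13] without stages 1–3. We average the functions $\|y_n-\cdot\|^q$ with the weights that the scalar recursion itself produces. If two subsequences of $\{x_n\}$ stayed apart, we could add their averages, pass to the upper limit, and minimize the result at a fixed point $p$ of $T$. The recursion then shows that a small step from $p$ towards $f(p)$ gives a smaller value, which is impossible.

Several ingredients come from earlier work. Choosing a fixed point among the minimizers of an asymptotic distance function, and then moving it towards the anchor, is the classical technique for proving Reich's theorem. The version with upper limits is due to Morales [11]; see the account of Kohlenbach and Sipoş [8]. Means of the explicit iterates, in the form of Banach limits, appear in [16] and in many later papers. What we add is the choice of weights and the simultaneous treatment of two subsequences, which let the minimization prove the Cauchy property of the algorithm itself. We have not seen this argument elsewhere.

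Section 2 contains the definitions and three standard lemmas, all with proofs. Section 3 contains the theorem and its proof.

## 2. Preliminaries

Throughout, $E$ is a real Banach space, $C\subset E$ is nonempty, closed and convex, and $q>1$. The generalized duality mapping $\mathfrak J_q$ is defined by $\langle x,\mathfrak J_q(x)\rangle=\|x\|^q$ and $\|\mathfrak J_q(x)\|=\|x\|^{q-1}$. We assume that $E$ is *$q$-uniformly smooth with constant $K_q$*. As in [13], this means that $K_q>0$ is a constant for which Xu's characterization [18] of $q$-uniform smoothness holds:

$$\|x+y\|^q\le\|x\|^q+q\langle y,\mathfrak J_q(x)\rangle+K_q\|y\|^q,\qquad x,y\in E. \tag{2.1}$$

Such a space is reflexive, and $\mathfrak J_q$ is single-valued, odd and norm continuous. Since $q\mathfrak J_q$ is the derivative of the convex function $\|\cdot\|^q$, we also have

$$\|x+y\|^q\le\|x\|^q+q\langle y,\mathfrak J_q(x+y)\rangle,\qquad x,y\in E. \tag{2.2}$$

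A mapping is *nonexpansive* if it is $1$-Lipschitz, and a *$\kappa$-contraction* if it is $\kappa$-Lipschitz with $0\le\kappa<1$. We write $F(T)$ for the fixed point set of $T$. For $\alpha>0$, an operator $A:C\to E$ is *$\alpha$-inverse strongly accretive* if

$$\langle Ax-Ay,\mathfrak J_q(x-y)\rangle\ge\alpha\|Ax-Ay\|^q,\qquad x,y\in C.$$

An operator $B:E\to2^E$ is *$m$-accretive* if $\langle u-v,\mathfrak J_q(x-y)\rangle\ge0$ whenever $u\in Bx$ and $v\in By$, and $I+rB$ is onto for every $r>0$. Its resolvents $J_r^B=(I+rB)^{-1}:E\to D(B)$ are single-valued and nonexpansive.

A retraction $Q$ of $C$ onto a subset $F$ is *sunny* if $Q(Qu+t(u-Qu))=Qu$ for $u\in C$ and $t\in(0,1)$. We use the elementary characterization [5, Chapter 1, Lemma 13.1]: a mapping $Q:C\to F$ is a sunny nonexpansive retraction if and only if, for every $u\in C$, the point $w=Qu$ satisfies

$$\langle u-w,\mathfrak J_q(p-w)\rangle\le0,\qquad p\in F. \tag{2.3}$$

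For a given $u$, at most one $w\in F$ satisfies (2.3), since adding the inequalities for two solutions $w,w'$ gives $\|w-w'\|^q\le0$. In particular, $Q$ is unique if it exists. We shall not assume its existence.

The first lemma is a signed form of a familiar fact about sequences [9, 19].

**Lemma 2.1.** *Let $\beta_n\in(0,1)$ with $\sum\beta_n=\infty$. Suppose that real sequences satisfy*

$$s_{n+1}\le(1-\beta_n)s_n+\beta_n\delta_n+c_n,\qquad \limsup_n\delta_n\le0,\qquad\sum_n|c_n|<\infty.$$

*Then $\limsup_n s_n\le0$.*

*Proof.* Fix $\varepsilon>0$, and put $R_n=\sum_{k\ge n}|c_k|$ and $u_n=s_n+R_n-\varepsilon$. For large $n$,

$$u_{n+1}\le(1-\beta_n)u_n+\beta_n(\delta_n+R_n-\varepsilon)\le(1-\beta_n)u_n.$$

Since $\prod(1-\beta_n)=0$, we get $\limsup u_n\le0$, that is, $\limsup s_n\le\varepsilon$. □

The second lemma restates the classical fixed point property of uniformly smooth spaces (Kirk [7], Baillon [2]), which is also an input to the usual proof of Reich's theorem. For completeness we prove it by the standard minimal set argument; see [4].

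**Lemma 2.2.** *Let $T:C\to C$ be nonexpansive. Let $\Phi:C\to\mathbb R$ be continuous and convex, with bounded sublevel sets, and suppose that $\Phi(Tz)\le\Phi(z)$ for all $z\in C$. Then $\Phi$ attains its minimum over $C$ at a fixed point of $T$.*

*Proof.* By reflexivity, the minimizers form a nonempty weakly compact convex set, and this set is $T$-invariant. By Zorn's lemma it contains a minimal nonempty closed convex $T$-invariant set $D$. Fix $u\in D$. The fixed points $z_n\in D$ of the contractions $\frac1nu+(1-\frac1n)T$ satisfy $z_n-Tz_n\to0$. After passing to a subsequence and translating, we may assume that $z_n\rightharpoonup0\in D$.

The continuous convex function $\psi(w)=\limsup_n\|z_n-w\|$ satisfies $\psi(Tw)\le\psi(w)$. Its set of minimizers over $D$ is therefore invariant, so by minimality $\psi$ has a constant value $d$ on $D$. For $w\in D$ and $t\in(0,1)$, apply (2.1) with $x=z_n-w$ and $y=\pm t(z_n+w)$, and add:

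$$\|(1+t)z_n-(1-t)w\|^q+\|(1-t)z_n-(1+t)w\|^q\le2\|z_n-w\|^q+2K_qt^q\|z_n+w\|^q.$$

The first term has upper limit $(1+t)^qd^q$, because $\frac{1-t}{1+t}w\in D$. The second has lower limit at least $(1+t)^q\|w\|^q$, because $z_n\rightharpoonup0$. Hence

$$(1+t)^q(d^q+\|w\|^q)\le2d^q+2K_qt^q(d+\|w\|)^q.$$

Let $w$ run through a subsequence of $\{z_n\}$ whose norms tend to $\psi(0)=d$. Since $(1+t)^q\ge1+qt$, we obtain $qtd^q\le K_q(2td)^q$. Dividing by $t$ and letting $t\to0$ gives $d=0$. Thus $z_n\to0$ in norm, and $T0=0$. □

The last lemma collects the usual properties of the forward-backward mapping; compare [10, 13].

**Lemma 2.3.** *Let $A:C\to E$ be $\alpha$-inverse strongly accretive, and let $B$ be $m$-accretive with $D(B)\subset C$. Put $T_r=J_r^B(I-rA):C\to C$. If $0<r,s\le(q\alpha/K_q)^{1/(q-1)}$, then $T_r$ is nonexpansive, $F(T_r)=(A+B)^{-1}(0)$, and*

$$\|T_sz-T_rz\|\le|1-s/r|\,\|z-T_rz\|,\qquad z\in C.$$

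*Proof.* By (2.1),

$$\|(I-rA)x-(I-rA)y\|^q\le\|x-y\|^q-r(q\alpha-K_qr^{q-1})\|Ax-Ay\|^q\le\|x-y\|^q,$$

so $T_r$ is nonexpansive. The equation $w=T_rz$ is equivalent to $(z-w)/r-Az\in Bw$. Taking $w=z$ identifies the fixed points. The same inclusion gives $w=J_s^B\big(w+\frac sr(z-w)-sAz\big)$. Comparing this with $T_sz=J_s^B(z-sAz)$ proves the estimate. □

## 3. Main results

**Theorem 3.1.** *Let $C$ be a nonempty closed convex subset of a real Banach space $E$ that is $q$-uniformly smooth with constant $K_q$. Let $A:C\to E$ be $\alpha$-inverse strongly accretive, let $B:E\to2^E$ be $m$-accretive with $D(B)\subset C$, and suppose that $F=(A+B)^{-1}(0)$ is nonempty. Let $f:C\to C$ be a $\kappa$-contraction. Suppose that*

(a) *$\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\sum|\alpha_{n+1}-\alpha_n|<\infty$;*

(b) *$0<r_n\le(q\alpha/K_q)^{1/(q-1)}$ and $r_n\to r>0$;*

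(c) *$e_n\in E$ and $\sum\|e_n\|<\infty$.*

*Then there is a unique sunny nonexpansive retraction $Q$ of $C$ onto $F$. For every $x_0\in C$, the sequence $\{x_n\}$ defined by (1.1) converges strongly to the unique point $\bar x$ with $\bar x=Qf(\bar x)$.*

In place of (b), [13, Theorem 3.1] assumes that $0<a\le r_n\le b<(q\alpha/K_q)^{1/(q-1)}$ and $\sum|r_{n+1}-r_n|<\infty$. These conditions imply (b), and the other hypotheses are the same. Thus Theorem 3.1 contains that result in full.

*Proof.* Write $T_n=T_{r_n}$ and $T=T_r$. By Lemma 2.3, these mappings are nonexpansive, each has fixed point set $F$, and $T_nz\to Tz$ for every $z\in C$. Put

$$\beta_n=(1-\kappa)\alpha_n,\qquad S_n=(1-\alpha_n)I+\alpha_nf.$$

Then $y_n=S_nx_n$, and $S_n$ is $(1-\beta_n)$-Lipschitz.

**Step 1. Errors and boundedness.** Let $x_0'=x_0$ and $x'_{n+1}=T_nS_nx'_n$. Then

$$\|x_{n+1}-x'_{n+1}\|\le(1-\beta_n)\|x_n-x'_n\|+\|e_n\|,$$

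so $x_n-x_n'\to0$ by Lemma 2.1. We may therefore assume that $e_n=0$, so that $x_{n+1}=T_ny_n$. For $p\in F$,

$$\|x_{n+1}-p\|\le\|y_n-p\|\le(1-\beta_n)\|x_n-p\|+\beta_n\frac{\|f(p)-p\|}{1-\kappa}.$$

By induction, $\{x_n\}$ and $\{y_n\}$ are bounded. In particular, $y_n-x_n=\alpha_n(f(x_n)-x_n)\to0$.

**Step 2. Weighted averages.** Define functions on $C$ by

$$\varphi_0(z)=\|x_0-z\|^q,\qquad\varphi_{n+1}(z)=(1-\beta_n)\varphi_n(z)+\beta_n\|y_n-z\|^q. \tag{3.1}$$

We claim that, for $z\in C$, $p\in F$, $v=f(p)-p$ and $t\in(0,1)$,

$$\limsup_n\big[\varphi_n(Tz)-\varphi_n(z)\big]\le0, \tag{3.2}$$

$$\limsup_n\big[\varphi_n(p+tv)-\varphi_n(p)+(1-\kappa)t\|x_n-p\|^q\big]\le K_qt^q\|v\|^q. \tag{3.3}$$

Note that $p+tv\in C$ by convexity.

To prove (3.2), put $d_n=\|y_n-Tz\|^q$. We have

$$\|y_{n+1}-Tz\|\le\|y_{n+1}-x_{n+1}\|+\|y_n-z\|+\|T_nz-Tz\|,$$

so boundedness gives $d_{n+1}\le\|y_n-z\|^q+o(1)$. By (3.1), the numbers $s_n=\varphi_n(Tz)-\varphi_n(z)+\beta_nd_n$ satisfy the identity

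$$s_{n+1}=(1-\beta_n)s_n+\beta_n\big(d_{n+1}-\|y_n-z\|^q+\beta_nd_n\big)+(\beta_{n+1}-\beta_n)d_{n+1}.$$

By (a), the last term is absolutely summable and $\beta_nd_n\to0$. Lemma 2.1 now gives (3.2).

To prove (3.3), observe that $y_n-p=(S_nx_n-S_np)+\alpha_nv$. Hence (2.2) gives

$$\|x_{n+1}-p\|^q\le\|y_n-p\|^q\le(1-\beta_n)\|x_n-p\|^q+q\alpha_n\langle v,\mathfrak J_q(y_n-p)\rangle,$$

while (2.1) gives

$$\|y_n-p-tv\|^q-\|y_n-p\|^q\le K_qt^q\|v\|^q-qt\langle v,\mathfrak J_q(y_n-p)\rangle.$$

Multiply the first inequality by $(1-\kappa)t$ and the second by $\beta_n$, and add. The duality terms cancel. By (3.1), the bracket $\sigma_n$ in (3.3) therefore satisfies

$$\sigma_{n+1}\le(1-\beta_n)\sigma_n+\beta_nK_qt^q\|v\|^q.$$

Lemma 2.1, applied to $\sigma_n-K_qt^q\|v\|^q$, gives (3.3).

**Step 3. The sequence is Cauchy.** Suppose not. Then there are $\varepsilon>0$ and indices $m_k,n_k\to\infty$ with $\|x_{m_k}-x_{n_k}\|\ge2\varepsilon$. Put

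$$\Phi(z)=\limsup_k\big[\varphi_{m_k}(z)+\varphi_{n_k}(z)\big],\qquad z\in C.$$

Each $\varphi_n$ is a convex combination of functions $\|y-\cdot\|^q$, with $y$ in a fixed bounded set. Hence $\Phi$ is finite, convex and Lipschitz on bounded sets, and its sublevel sets are bounded. By (3.2), $\Phi(Tz)\le\Phi(z)$. Lemma 2.2 thus provides a point $p\in F$ that minimizes $\Phi$ over $C$.

For every $k$, at least one of $x_{m_k}$ and $x_{n_k}$ is at distance at least $\varepsilon$ from $p$. Adding (3.3) along the two sequences of indices, with $v=f(p)-p$, gives

$$\Phi(p+tv)+(1-\kappa)t\varepsilon^q\le\Phi(p)+2K_qt^q\|v\|^q,\qquad 0<t<1.$$

Since $\Phi(p)\le\Phi(p+tv)$, it follows that $(1-\kappa)\varepsilon^q\le2K_qt^{q-1}\|v\|^q$. This is false for small $t$. Hence $\{x_n\}$ converges strongly to some $\bar x\in C$, and so does $\{y_n\}$.

**Step 4. Identification of the limit.** Since $\|x_{n+1}-T\bar x\|\le\|y_n-\bar x\|+\|T_n\bar x-T\bar x\|\to0$, we have $\bar x\in F$. For any $p\in F$, (2.2) gives

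$$\|x_{n+1}-p\|^q\le\|y_n-p\|^q\le\|x_n-p\|^q-q\alpha_n\langle f(x_n)-x_n,\mathfrak J_q(p-y_n)\rangle.$$

The pairing on the right converges. Its limit cannot be positive, since $\sum\alpha_n=\infty$ would then force $\|x_n-p\|^q\to-\infty$. Therefore

$$\langle f(\bar x)-\bar x,\mathfrak J_q(p-\bar x)\rangle\le0,\qquad p\in F. \tag{3.4}$$

For each $u\in C$, apply what has been proved to the constant contraction with value $u$, and call the limit $Qu$. By (3.4), $Qu\in F$ satisfies (2.3). So $Q$ is the unique sunny nonexpansive retraction of $C$ onto $F$.

For the given $f$, (3.4) says that $\bar x$ is the solution of (2.3) with $u=f(\bar x)$. Thus $\bar x=Qf(\bar x)$. No other point has this property, because $Qf$ is a contraction. □

After the removal of the errors, the proof used $A$ and $B$ only through the properties of $T_n$ and $T$ listed at its start. Of the equality $F(T_n)=F$, it used only the inclusion $F\subset F(T_n)$. It therefore also proves the following result.

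**Corollary 3.1.** *Let $E$, $C$, $f$ and $\{\alpha_n\}$ be as in Theorem 3.1. Let $T_n:C\to C$ be nonexpansive mappings converging pointwise in norm to $T$, and suppose that $\emptyset\ne F(T)\subset F(T_n)$ for all $n$. Then the sunny nonexpansive retraction $Q$ of $C$ onto $F(T)$ exists. For every $x_0\in C$, the sequence*

$$x_{n+1}=T_n\big((1-\alpha_n)x_n+\alpha_nf(x_n)\big)$$

*converges strongly to the fixed point of $Qf$.*

**Remark 3.1.** The usual proof, when written out in full, already needs the content of all three lemmas of Section 2, with Lemma 2.2 occurring inside Reich's theorem. It then proves two convergence theorems, one for the implicit path and one for the iterates, and links them through asymptotic regularity and an interchange of limits. Here there is one convergence argument, Step 3, resting on the two recursions of Step 2. The difference $x_{n+1}-x_n$ is never estimated, which is why the condition $\sum|r_{n+1}-r_n|<\infty$ is no longer needed.
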